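# An Exact Law for the Size of Mediation Sessions on Random DisCSPs with Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative mediation solves Distributed Constraint Satisfaction Problems (DisCSPs) with few messages by letting agents solve overlapping subproblems centrally. The present paper determines how large these subproblems must become on uniform random binary problems with $n$ agents, fixed tightness, constrainedness $\kappa$, and a domain size $k$ that is superpolynomial in $n$. We consider all sound algorithms that hold $k^{o(1)}$ sessions, each returning a best assignment under a score that never penalizes a satisfied constraint. This includes polynomially long runs of APO and CompAPO, provided that tie-breaking and message delays do not depend on undisclosed constraint entries. The fraction of the agents needed in the largest session is asymptotically $0$ for $\kappa\le 1/2$, $2-1/\kappa$ for $1/2\le\kappa\le1$, and $1/\kappa$ for $\kappa\ge1$. A simple complete algorithm attains the whole curve. For Max-DisCSPs, the least cost that this class can reach is determined for every session size that is a fixed fraction of $n$. Two further bounds apply to protocols with arbitrary local computation and $k^{o(1)}$ bits of communication. The bound $2-1/\kappa$ persists when subproblems share no constraints. On a fixed graph with $k\to\infty$ and tightness tending to one, refutation requires some agent to gather an over-constrained subproblem, however the subproblems overlap.

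## 1. Introduction

Search algorithms for DisCSPs differ in how much of the problem any one agent gets to solve. Distributed backtracking keeps the constraints where they are and pays with many messages. A single agent that collects the entire problem needs very few messages, but gives up the purpose of distribution. Asynchronous Partial Overlay (APO) (Mailler & Lesser, 2006) and its optimization version OptAPO (Mailler & Lesser, 2004) were designed to lie between these extremes. Mediators solve overlapping subproblems and repair each other's solutions, in the hope that the subproblems stay small.

Grinshpoun and Meisels (2008) found a non-terminating run of APO, proposed the modified algorithm CompAPO, and measured its largest session on random problems. Near the phase transition it contained about 12 of the 15 agents. They attributed the algorithm's low message count to this centralization. Their experiments leave open whether large sessions are a weakness of these particular algorithms or an unavoidable price of mediation.

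The present paper answers this question for random problems with fixed tightness and superpolynomial domain size $k$. Let $\kappa$ be the constrainedness of Gent, MacIntyre, Prosser, and Walsh (1996), so that solutions disappear at $\kappa=1$. Define

$$
\sigma^*(\kappa)=\begin{cases}0 & \kappa\le 1/2,\\ 2-1/\kappa & 1/2\le\kappa\le 1,\\ 1/\kappa & \kappa\ge 1.\end{cases}
$$

For algorithms that hold $k^{o(1)}$ sessions of the score-based kind defined in section 3, a largest session of $(\sigma^*(\kappa)+o(1))n$ agents is both necessary and sufficient. Linear centralization therefore begins halfway to the phase transition, where solutions are still abundant. The lower bound permits arbitrary overlaps, repeated revision of values, and a coordinator with unlimited memory and computing power. Yet on solvable problems it is matched by one pass over disjoint blocks of agents. In this regime, overlap and revision do not reduce the required fraction of agents at all.

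Centralization has previously been measured experimentally (Davin & Modi, 2005) and controlled within dynamic programming (Petcu, Faltings, & Mailler, 2007). Worst-case guarantees are known for assignments that no small group can improve (Kiekintveld, Yin, Kumar, & Tambe, 2010). We know of no earlier lower bound on the session size of mediation for solvable random problems.

The closest mathematical work concerns random graphs. Greedy search reaches half of the largest independent set (Grimmett & McDiarmid, 1975). This is optimal among online algorithms (Gamarnik, Kızıldağ, & Warnke, 2025), and an analogous result holds for common subgraphs (Gamarnik, Rácz, & Schoenbach, 2026). Feige, Gamarnik, Neeman, Rácz, and Tetali (2020) bound algorithms that probe few edges. A mediator, in contrast, reads entire constraint tables and overturns earlier decisions. Blockwise greedy search itself is an old idea; see Addario-Berry and Maillard (2020) for its analysis in random energy models.

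The paper is organized as follows. Section 2 presents the random model and section 3 defines mediation algorithms. Section 4 gives an algorithm that attains $\sigma^*$, and section 5 proves the matching lower bound. Optimization is treated in section 6, and arbitrary solvers and messages in section 7. Section 8 relates the results to the published experiments, and section 9 concludes.

## 2. Random Distributed Constraint Satisfaction

Each of the agents $1,\dots,n$ holds one variable with domain $[k]=\{1,\dots,k\}$. Each pair of agents is an edge of the constraint graph $G$ independently with probability $p_1$. A **label** is an agent together with a value. Every two labels of adjacent agents have an **entry**, which is independently *forbidden* with probability $p_2$ and *allowed* with probability $q=1-p_2$. An instance $\omega$ is the list of all entries. We write $\omega'\le\omega$ if every entry allowed in $\omega'$ is allowed in $\omega$. The **cost** of an assignment is the number of constraints that it violates.

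Put

$$
m=p_1\binom n2,\qquad d=\frac{2m}{n},\qquad \Lambda=\ln\frac1q,\qquad \kappa_n=\frac{m\Lambda}{n\ln k}.
$$

Except in section 7.2, the following assumptions are in force as $n\to\infty$:

- The tightness $p_2\in(0,1)$ is fixed, and $\kappa_n\to\kappa\in(0,\infty)$.
- The domain size satisfies $\ln k/\ln n\to\infty$. Equivalently, $d/\ln n\to\infty$.

Growing domains are customary in the rigorous study of random binary problems (Xu & Li, 2000). Under our assumptions every polynomial in $n$ is $k^{o(1)}$, and $(k^{o(1)})^n=e^{o(m)}$. The abbreviation *whp* means with probability tending to one.

Let $e(U)$ be the number of edges inside a set $U$ of agents. For disjoint sets $W$ and $P$, let $E(W|P)$ consist of the edges with one end in $W$ and the other in $W\cup P$. Its size is $e(W|P)=e(W\cup P)-e(P)$.

**Lemma 1** *There is $\eta=o(1)$ such that whp*

$$
\left|e(U)-m\frac{|U|^2}{n^2}\right|\le \eta\, m\frac{|U|}{n}\quad\text{for every }U, \tag{1}
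$$

*and, for every prefix $P=\{1,\dots,tn\}$, possibly empty, and every $W$ disjoint from $P$,*

$$
\Lambda\, e(W|P)\le \kappa_n\left(2t+\frac{|W|}{n}+3\eta\right)|W|\ln k. \tag{2}
$$

**Proof:**
Take $\eta=(\ln n/d)^{1/3}$, so that $\eta^2d/\ln n\to\infty$. By the Chernoff bound, a given set of $u$ agents violates (1) with probability $e^{-\Omega(\eta^2du)}$, and there are at most $n^u$ such sets. The same bound shows that whp every agent has at most $(t+\eta)d$ neighbors in every prefix of length $tn$. Hence $e(W|P)\le e(W)+(t+\eta)d|W|$. Applying (1) and $\Lambda m/n=\kappa_n\ln k$ gives (2). □

From now on $G$ is a fixed graph that satisfies Lemma 1, and algorithms may know it.

## 3. Mediation Algorithms

A run maintains a set of **announced** labels, initially empty. An entry is **disclosed** when both of its labels are announced. The **history** consists of the sessions held so far, their answers, and all disclosed entries.

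**Definition 1** *A session is given by a set $S$ of agents, a score, and an ordering of the candidates $y\in[k]^S$. Its size is $|S|$. The score of $y$ lies in $\mathbb R\cup\{-\infty\}$. It is a function of $y$, of the entries between labels of $y$, and of the entries between labels of $y$ and announced labels. It must not decrease when one of these entries changes from forbidden to allowed.*

*The session returns the first candidate of highest score, whose labels become announced. If all scores are $-\infty$, it returns **none**.*

**Definition 2** *A mediation algorithm chooses each session as an arbitrary function of $G$, the history, and its random bits. In the same way it decides to output an assignment of announced labels, to report that there is no solution, or to give up. It is sound if it never reports that there is no solution when one exists.*

Any label can be announced by a session of size one, so the restriction on outputs is harmless. Scores may weigh constraints, consult obsolete values, avoid earlier answers, or be random. What Definition 1 excludes is a preference based on other entries, such as tie-breaking by a dynamic ordering heuristic.

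**Lemma 2** *Suppose that APO or CompAPO breaks ties among candidates by an order that depends only on $G$, the history, and random bits, and that the same holds for the message delays. Then it is a sound mediation algorithm. A run with $N$ messages holds $O(n+N)$ sessions, none larger than the largest good_list.*

**Proof:**
We list the places at which the pseudo-code of Grinshpoun and Meisels (2008) selects values or depends on entries.

- The initial values are announced by $n$ sessions of size one.
- A test for a conflict between current or obsolete values reads disclosed entries.
- The search for a conflict-free value in **check_agent_view** is a session of size one with scores $0$ and $-\infty$.
- The labeled domains are used only in **choose_solution**, which is a session on the *good_list*. A candidate scores $-\infty$ if it violates an internal constraint, and otherwise scores minus its number of external violations. These violations are computed against previously announced labels.

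Each received message triggers a bounded number of sessions. Unsolvability is reported only when the internal constraints of a session have no solution. □

## 4. Block Mediation

Algorithm 1 tries increasing session sizes. It needs no knowledge of $\kappa$, and it breaks ties lexicographically.

**Algorithm 1** Block mediation.

```
for s = 1, ..., n do
    hold a session that satisfies the constraints among agents 1, ..., s;
    if it returns none then report no solution and stop;
    split 1, ..., n into consecutive blocks of size s (the first may be smaller);
    for each block S in order, with P the union of the earlier blocks, do
        hold a session on S that satisfies E(S|P), given this pass's values on P;
        if it returns none then abandon this pass;
    if the pass was completed then output its values and stop;
```

We use Janson's inequality (Janson, 1990) in the following form. Let $X$ count the members of a given list of sets of entries that are entirely allowed, and let $\mu=\mathbb EX$. Let $\Delta$ be the sum, over ordered pairs of intersecting members (the diagonal included), of the probability that both are allowed. Then $\Pr(X=0)\le e^{-\mu^2/(2\Delta)}$.

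**Lemma 3** *Fix $\delta>0$ and let $n$ be large. Let $S$ and $P$ be disjoint, fix values on $P$, and suppose that $\Lambda e(W|P)\le(1-\delta)|W|\ln k$ for all $W\subseteq S$. If $Y\subseteq[k]^S$ has $\gamma k^{|S|}$ members, then the probability that no member satisfies all of $E(S|P)$ is at most $\exp(-\gamma k^\delta/(4n))$.*

**Proof:**
We may assume that $e(S|P)>0$. Here $\mu=\gamma k^{|S|}q^{e(S|P)}$. Two candidates that agree exactly on $W$ share $e(W|P)$ entries. Therefore

$$
\Delta\le\frac{\mu^2}{\gamma}\sum_{\emptyset\ne W\subseteq S}k^{-|W|}q^{-e(W|P)}
\le\frac{\mu^2}{\gamma}\left((1+k^{-\delta})^n-1\right)\le\frac{\mu^2}{\gamma}\,2nk^{-\delta}.
$$

Janson's inequality gives the claim. □

**Theorem 1** *Algorithm 1 is sound and complete, and holds $O(n\log n)$ sessions. Under the assumptions of section 2, for every fixed $\sigma>\sigma^*(\kappa)$, whp none of its sessions is larger than $\lceil\sigma n\rceil$.*

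**Proof:**
Both kinds of answer are correct, and iteration $s=n$ always gives an answer. Iteration $s$ holds at most $1+\lceil n/s\rceil$ sessions. For the last claim we may assume that $\sigma<1$, which excludes $\kappa=1$. It suffices to show that iteration $s=\lceil\sigma n\rceil$, run on its own, gives an answer whp.

**Case 1:** $\kappa<1$. Then $\kappa(2-\sigma)<1$. If $W$ lies in a block preceded by $tn$ agents, then $2t+|W|/n\le2-\sigma$. By (2), the hypothesis of Lemma 3 holds for a fixed $\delta>0$. The values chosen for the earlier blocks are independent of the entries on $E(S|P)$. Hence the pass fails with probability at most $n\exp(-k^\delta/(4n))=o(1)$.

**Case 2:** $\kappa>1$. Then $\kappa\sigma>1$. By (1), the expected number of solutions for the first $s$ agents is $k^{s(1-\kappa\sigma+o(1))}=o(1)$. □

## 5. Large Sessions Are Unavoidable

Throughout this section the algorithm holds at most $T=k^{o(1)}$ sessions, each of size at most $\sigma n$, for a fixed $\sigma\in(0,1]$. We fix its random bits. All estimates are uniform in that choice.

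### 5.1 What Sessions Reveal

A session may read a great many entries. Apart from those that it disclosed, however, it reveals only that nothing better was available.

**Lemma 4** *Suppose that $\omega$ produces a history $h$. Every $\omega'\le\omega$ that agrees with $\omega$ on the entries disclosed in $h$ also produces $h$. Consequently, conditioning on $h$ does not raise the probability of any increasing event in the undisclosed entries.*

**Proof:**
Use induction on the sessions. The score of a returned candidate depends only on entries disclosed in $h$, so it is the same under $\omega'$. No other score increases. Hence the same candidate is returned, and an answer **none** also persists.

Thus, once the disclosed entries are fixed, producing $h$ is a decreasing event in the other entries. By Harris's inequality (Harris, 1960), increasing and decreasing events are negatively correlated under a product measure. □

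### 5.2 Searching for a Solution

The function

$$
D(\varphi)=\varphi\ln\frac{\varphi}{p_2}+(1-\varphi)\ln\frac{1-\varphi}{q}
$$

decreases from $\Lambda$ to $0$ on $[0,p_2]$, and $D''\ge4$. For $0\le u\le1$ define $f(u)\in[0,p_2]$ by $D(f(u))=u\Lambda$, and put $f(u)=0$ for $u>1$. Then $f$ is continuous and convex, and it is strictly convex on $[0,1]$. Define the continuous function

$$
\Psi(a,b)=b\,f\!\left(\frac{a}{\kappa b}\right),\qquad \Psi(a,0)=0.
$$

**Lemma 5** *Fix $\varepsilon>0$. Whp the following holds initially and after every session. For all disjoint $P$ and $W$, every assignment that uses announced labels on $P$ and unannounced labels on $W$ violates at least*

$$
\left(\Psi\left(\frac{|W|}n,\frac{e(W|P)}m\right)-\varepsilon\right)m
$$

*constraints of $E(W|P)$.*

**Proof:**
Condition on the history at some moment. Put $a=|W|/n$ and $b=e(W|P)/m\le2$. There is nothing to prove unless $\Psi(a,b)>\varepsilon$. In that case $\varphi=f(a/(\kappa b))$ is positive, so $bD(\varphi)=a\Lambda/\kappa$.

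For a given assignment of the stated kind, its $bm$ entries on $E(W|P)$ are undisclosed, and having few violations is an increasing event. By Lemma 4 and the Chernoff bound, the probability of at most $(b\varphi-\varepsilon)m$ violations is at most

$$
\exp\bigl(-bm\,D(\varphi-\varepsilon/b)\bigr)\le\exp\bigl(-am\Lambda/\kappa-\varepsilon^2m\bigr).
$$

Here we used $D(\varphi-x)\ge D(\varphi)+2x^2$.

There are at most $k^{an}=\exp(am\Lambda/\kappa+o(m))$ choices of labels on $W$. Each agent has at most $T$ announced labels, so there are at most $(T+2)^n=e^{o(m)}$ choices of $W$, $P$, and the labels on $P$. Summing also over the $T+1$ moments bounds the failure probability by $\exp(-\varepsilon^2m+o(m))$. □

**Definition 3** *Let*

$$
c(\sigma)=\inf\ \sum_{j=1}^r\,(t_j^2-t_{j-1}^2)\,f\!\left(\frac1{\kappa(t_{j-1}+t_j)}\right),
$$

*where the infimum is over all partitions $0=t_0<t_1<\dots<t_r=1$ with $t_j-t_{j-1}\le\sigma$.*

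**Lemma 6** *For every $\varepsilon>0$, whp every assignment of announced labels has cost at least $(c(\sigma)-\varepsilon)m$.*

**Proof:**
Take such an assignment $x$, and group the agents by the session that first announced their label in $x$. Each group has at most $\sigma n$ agents. Merge consecutive groups for as long as this bound can be kept. This leaves nonempty sets $W_1,\dots,W_r$ with $r\le2/\sigma+1$. Put $P_j=W_1\cup\dots\cup W_j$ and $t_j=|P_j|/n$.

Just before the first session that contributes to $W_j$, the labels of $x$ are announced on $P_{j-1}$ and unannounced on $W_j$. Hence Lemma 5 applies to this pair of sets. By (1),

$$
e(W_j|P_{j-1})/m=t_j^2-t_{j-1}^2+o(1).
$$

The sets $E(W_j|P_{j-1})$ partition the constraints, and $\Psi(t_j-t_{j-1},\,t_j^2-t_{j-1}^2)$ is the $j$th term in Definition 3. Apply Lemma 5 with error $\varepsilon/(4/\sigma+2)$ and sum over $j$. Uniform continuity of $\Psi$ on $[0,2]^2$ gives the claim. □

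**Lemma 7** *If $\sigma<\min(1,\,2-1/\kappa)$, then $c(\sigma)>f(1/\kappa)\ge0$.*

**Proof:**
The function $g(y)=y f(1/(\kappa y))$, with $g(0)=0$, is convex, being a perspective of $f$. It vanishes on $[0,1/\kappa]$ and is strictly convex on $[1/\kappa,\infty)$.

For a partition, put $Y(t)=t_{j-1}+t_j$ on $(t_{j-1},t_j]$. The sum in Definition 3 equals $\int_0^1g(Y(t))\,dt$. Moreover, $\int_0^1Y(t)\,dt=1$ and $Y(t)\ge2t-\sigma$.

Let $\tilde g\ge0$ be $g$ minus a supporting line at $1$, taking the zero line if $\kappa\le1$. It is positive and increasing beyond $y_0=\max(1,1/\kappa)$, and $y_0<2-\sigma$. Therefore

$$
\int_0^1g(Y(t))\,dt-g(1)=\int_0^1\tilde g(Y(t))\,dt\ge\int_{(y_0+\sigma)/2}^1\tilde g(2t-\sigma)\,dt>0.
$$

The last integral does not depend on the partition, and $g(1)=f(1/\kappa)$. □

### 5.3 Showing That No Solution Exists

APO reports unsolvability only after solving an inconsistent subproblem. A general algorithm could instead combine the answers of many sessions. The next lemma shows that this does not help.

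**Lemma 8** *If the algorithm is sound and $\sigma<1/\kappa$, then whp it does not report that there is no solution.*

**Proof:**
The number of possible final histories is at most $(k^n+1)^T2^{(nT)^2}=\exp(k^{o(1)})$. For such a history $h$, let $\omega_h$ keep the disclosed entries and forbid all others. By Lemma 4, $\omega_h$ produces $h$. For an assignment $z$ to some of the agents, let $\omega_h^z$ additionally allow all entries between labels of $z$.

Let $S_t$ be the set of agents in session $t$ of $h$. Define $Y_t(h)$ to consist of those $z\in[k]^{S_t}$ that use no label announced in $h$ and for which this session, evaluated on $\omega_h^z$, gives a different answer. The set $Y_t(h)$ is determined by $h$.

Suppose that $\omega$ produces $h$. Then no $z\in Y_t(h)$ satisfies all constraints inside $S_t$ under $\omega$. Otherwise $\omega_h^z\le\omega$, and by Lemma 4 the answer could not change.

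By (2) with $P=\emptyset$, Lemma 3 applies to every $S_t$ with a fixed $\delta>0$. So if some $Y_t(h)$ has density at least $1/(2T)$, then $h$ occurs with probability at most $\exp(-k^\delta/(8nT))$. A union bound over $h$ shows that whp all sets $Y_t(h)$ of the actual history have density below $1/(2T)$.

Now draw a full assignment $x$ uniformly. It uses an announced label with probability at most $nT/k=o(1)$. One of its restrictions lies in some $Y_t(h)$ with probability less than $1/2$. Choose an $x$ for which neither happens.

Session $t$ reads an entry of $x$ only if both of its agents belong to $S_t$. Hence no answer changes on $\omega_h^x$, and this instance produces $h$. Since $x$ solves $\omega_h^x$, a sound algorithm cannot report unsolvability on $h$. □

### 5.4 The Lower Bound

**Theorem 2** *Under the assumptions of section 2, fix $0<\sigma<\sigma^*(\kappa)$. A sound mediation algorithm that holds $k^{o(1)}$ sessions, each of size at most $\sigma n$, whp neither finds a solution nor reports that there is none.*

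**Proof:**
We have $\sigma<\min(2-1/\kappa,\,1/\kappa)\le1$. By Lemmas 6 and 7, whp every possible output assignment violates $\Omega(m)$ constraints. By Lemma 8, whp unsolvability is not reported. □

**Corollary 1** *Under the assumptions of section 2 and Lemma 2, fix $\sigma<\sigma^*(\kappa)$ and let $N=k^{o(1)}$, for example any polynomial in $n$. Whp, APO or CompAPO reaches an answer within $N$ messages only if some good_list grows beyond $\sigma n$ agents.*

**Proof:**
Make the run give up when either limit is exceeded, and apply Lemma 2 and Theorem 2. □

## 6. Mediation for Optimization

In a Max-DisCSP the goal is an assignment of minimum cost. Sessions that minimize internal violations first and external violations second, in the manner of OptAPO, fit Definition 1 under the tie-breaking condition of Lemma 2. The function $c(\sigma)$ turns out to be the exact trade-off between session size and solution quality.

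**Theorem 3** *Under the assumptions of section 2, fix $\sigma\in(0,1]$ and $\varepsilon>0$.*

1. *A mediation algorithm with $k^{o(1)}$ sessions of size at most $\sigma n$ whp outputs no assignment of cost below $(c(\sigma)-\varepsilon)m$.*
2. *A constant number of sessions of size at most $\sigma n+1$ whp reach cost at most $(c(\sigma)+\varepsilon)m$.*
3. *The optimal cost is whp $(f(1/\kappa)+o(1))m$. If $\kappa\ge1$ and $\sigma<1$, every algorithm in part 1 therefore misses it by $\Omega(m)$ whp.*

**Proof:**
Part 1 is Lemma 6.

For part 2, fix a partition whose sum is within $\varepsilon/2$ of $c(\sigma)$, and cut the agents into blocks at the points $\lfloor t_jn\rfloor$. Each block $S$ in turn minimizes its violations on $E(S|P)$, where $P$ is the union of the earlier blocks. The values on $P$ are independent of the entries on $E(S|P)$, so we fix them. Let $X$ be the minimum for block $j$, and put $\varphi=f(1/(\kappa(t_{j-1}+t_j)))$. By (1), it suffices to prove that whp $X\le\varphi e(S|P)+o(m)$. We combine a second moment bound with concentration, following Frieze (1990).

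Since $D(\varphi)\le\Lambda/(\kappa(t_{j-1}+t_j))$, inequality (2) gives

$$
D(\varphi)e(W|P)\le|W|\ln k+o(m)\quad\text{for all }W\subseteq S. \tag{3}
$$

For a candidate $z$, give a violated edge weight $\varphi/p_2$ and a satisfied edge weight $(1-\varphi)/q$. Each weight has mean one. Let $L_W(z)$ be the product of the weights on $E(W|P)$. Fix $\xi>0$. Call $z$ *good* if it has at most $\varphi e(S|P)+\xi m$ violations and

$$
L_W(z)\le\exp\bigl(D(\varphi)e(W|P)+\xi m\bigr)\quad\text{for all }W\subseteq S.
$$

Under the measure tilted by $L_S(z)$, the edges are violated independently with probability $\varphi$. The logarithms of their weights are then bounded and have mean $D(\varphi)$. Hoeffding's inequality and a union bound over the $e^{o(m)}$ sets $W$ show that $z$ is good with tilted probability $1-o(1)$. Hence $Z=\sum_{z\text{ good}}L_S(z)$ has mean $(1-o(1))k^{|S|}$.

If $z$ and $z'$ agree exactly on $W$, then $L_S(z')$ equals $L_W(z)$ times a factor of mean one that is independent of the entries of $z$. By (3), this pair contributes at most $k^{|W|}e^{2\xi m}$ to $\mathbb EZ^2$. Thus $\mathbb EZ^2\le2^nk^{2|S|}e^{2\xi m}$, and for large $n$,

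$$
\Pr\bigl(X\le\varphi e(S|P)+\xi m\bigr)\ge\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge e^{-3\xi m}.
$$

The variable $X$ depends on at most $2m$ independent constraint tables, and replacing one table changes it by at most one. By the bounded differences inequality (McDiarmid, 1989), a deviation of $u$ from the mean in either given direction has probability at most $e^{-u^2/m}$. It follows that

$$
\mathbb EX\le\varphi e(S|P)+(\xi+\sqrt{3\xi})m,
$$

and that whp $X\le\mathbb EX+\xi m$. Since $\xi$ is arbitrary, part 2 follows.

For part 3, the same argument with a single block gives the upper bound. Lemma 5 at the initial moment, with $W$ the set of all agents, gives the lower bound. The last claim follows from Lemma 7. □

Thus over-constrained problems become easier to refute as $\kappa$ grows, but optimizing them by mediation continues to require almost all of the agents in one session.

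## 7. Arbitrary Solvers and Messages

Definition 1 restricts the way a mediator chooses its answer. This section removes that restriction in two settings. Parties have unlimited computing power, share random bits, and communicate by writing bits on a public board. The board and the random bits determine who acts next and what the output is.

### 7.1 Merging Without Overlap

In a **merging protocol** every constraint is held by exactly one party. The initial division may depend on $G$. In each step either two parties merge, or one party writes an arbitrary bit computed from its constraints, the board, and the random bits. A party has **size at most $s$** if some set of at most $s$ agents touches all of its constraints. In particular, a party may look ahead at the values of agents outside that set.

**Theorem 4** *Under the assumptions of section 2, let $1/2<\kappa<1$ and $0<\sigma<2-1/\kappa$. A merging protocol with parties of size at most $\sigma n$ that writes at most $C=k^{o(1)}$ bits whp does not output a solution. For $\sigma>2-1/\kappa$, a merging protocol with $O(n\log k)$ bits succeeds whp.*

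**Proof:**
The second claim is given by a single pass of Algorithm 1, in which the party of block $S$ holds $E(S|P)$.

For the first claim we use the density-restoring partition of Göös, Pitassi, and Watson (2020), in a one-sided form like the spread approximations of Kupavskii and Zakharov (2024). Göös, Gur, Jain, and Li (2025) apply such partitions to a two-party search problem. Fix the random bits. Choose $\gamma,\theta>0$ with

$$
\sigma+2\gamma<1,\qquad(1-\theta)(2-\sigma-2\gamma)>1/\kappa,
$$

and put $\bar q=q^{1-\theta}<1$.

**Step 1: Refining the board.** For the analysis, we maintain for every party a set $X$ of possible inputs and a set $R$ of *exposed* entries, all allowed throughout $X$. Given this state, the parties' inputs are independent, and each has its original law conditioned on its set $X$. We maintain the invariant

$$
\Pr(\text{all of }I\text{ is allowed}\mid X)\le\bar q^{|I|} \tag{4}
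$$

for every set $I$ of unexposed entries of the party. It holds initially. By independence it extends to sets that span several parties, so merging preserves it.

Suppose that a party's bit reduces $X$ to $X'$. Put $Y_1=X'$. While $Y_j$ is nonempty, choose a maximal set $I_j$ of its unexposed entries, possibly empty, with

$$
\Pr(\text{all of }I_j\text{ is allowed}\mid Y_j)\ge\bar q^{|I_j|}.
$$

Let $X_j$ be the part of $Y_j$ on which all of $I_j$ is allowed, and put $Y_{j+1}=Y_j\setminus X_j$. For the index $j$ of the actual input, replace $X$ by $X_j$ and expose $I_j$. Maximality of $I_j$ restores (4).

**Step 2: Few entries are exposed.** The sum over the parties of $\ln(q^{|R|}/\Pr(X))$ starts at zero, is never negative, and is unchanged by merging. One bit increases it by at most

$$
\ln\frac{\Pr(X)}{\Pr(X')}+\ln\frac{\Pr(X')}{\Pr(Y_j)}-\theta\Lambda|I_j|.
$$

The first term has expectation at most $\ln2$. The second has expectation at most $\int_0^1\ln(1/u)\,du=1$. So the expected number of exposed entries is at most $2C/(\theta\Lambda)$, and whp it is at most $nC$.

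**Step 3: Three unlikely events.** Call a label *touched* if it belongs to an exposed entry. Consider a state with at most $2nC$ touched labels. There are $e^{o(m)}$ partial assignments of touched labels. By (1) and (4), each of the following has conditional probability $e^{-\Omega(m)}$.

(a) *Some solution has exactly $zn$ untouched labels, where $\gamma\le z\le\sigma+2\gamma$.* The $(2z-z^2+o(1))m$ entries that involve these labels are unexposed. The expected number of such solutions is therefore at most

$$
\exp\Bigl(\Lambda mz\bigl(1/\kappa-(1-\theta)(2-z)\bigr)+o(m)\Bigr).
$$

(b) *Some assignment of touched labels to at least $\gamma n$ agents has all its entries unexposed and allowed.* The expected number of these is at most $e^{o(m)}\bar q^{(\gamma^2-o(1))m}$.

(c) *The state is final, and the output is a solution with at least $\gamma n$ untouched labels.* The output is determined by the state, and such an output has $\Omega(m)$ unexposed entries.

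Whp none of these events occurs, either initially or after any of the $C$ bits.

**Step 4: Conclusion.** Suppose nevertheless that the output $x$ is a solution. Its number of untouched labels starts at $n$, and by (c) it ends below $\gamma n$. By (a) it skips the interval $[\gamma n,(\sigma+2\gamma)n]$. Hence a single step touches more than $(\sigma+\gamma)n$ new labels of $x$.

More than $\gamma n$ of these belong to agents outside the set that touches the speaker's constraints. The entries among these labels were unexposed before the step. They remain so, because the speaker does not hold them. They are all allowed, because $x$ is a solution. This is event (b), a contradiction. □

### 7.2 Refutation With Arbitrary Overlap

In this subsection $G$ is any fixed graph, $q=k^{-\beta}$ for a fixed $\beta\in(0,2)$, and $k\to\infty$. A nonempty set $F$ of edges that spans $v(F)$ agents is **over-constrained** if $\beta|F|\ge v(F)$, that is, if its expected number of solutions is at most one. A set of edges is **loose** if it has no over-constrained subset.

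**Theorem 5** *In this regime, consider a protocol in which each bit is computed from the board, the random bits, and the constraints on a loose set of edges. These sets may overlap arbitrarily. Suppose that it reports unsolvability with probability at least $3/4$ on a random instance, and with probability at most $1/4$ on every solvable instance. Then it writes $k^{\Omega(1)}$ bits in the worst case.*

**Proof:**
We reduce from multiparty disjointness. Related reductions appear in the work of Drucker, Kuhn, and Oshman (2014) and of Rashtchian, Woodruff, Ye, and Zhu (2021). The input is an $M\times r$ Boolean matrix $b$. Each of $r$ players sees all columns except its own, and they must decide whether some row consists of ones. Sherstov (2014) proved that this requires $\Omega(\sqrt M/(2^rr))$ bits with error $1/3$.

Take one player and one column for each loose set $H$, so that $r$ is a constant. The players publicly draw a random instance and $M$ independent uniform assignments $x^1,\dots,x^M$. They change the entry of $x^i$ on an edge $e$ to allowed whenever $b_{i,H}=1$ for every loose $H$ that does not contain $e$. The table of an edge in $H$ does not depend on column $H$. Hence player $H$ knows all constraints on $H$, and the players can simulate the protocol.

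**Case 1:** Row $i$ consists of ones. Then $x^i$ is a solution.

**Case 2:** Every row contains a zero. If $b_{i,H}=0$, then $x^i$ is planted only on a subset $F$ of $H$. Let $\delta>0$ be the minimum of $v(F')-\beta|F'|$ over all nonempty loose sets $F'$. Planting one uniform assignment on $F$ gives the likelihood ratio

$$
L=k^{-n}\sum_xq^{-|F|}\,\mathbf 1[x\text{ satisfies }F].
$$

Two uniform assignments agree exactly on a set $U$ with probability at most $k^{-|U|}$. If $F_U$ denotes the edges of $F$ inside $U$, then

$$
\mathbb EL^2\le1+\sum_{U:\,F_U\ne\emptyset}k^{-|U|+\beta|F_U|}\le1+2^nk^{-\delta}.
$$

So one planting changes the distribution by $O(k^{-\delta/2})$ in total variation. Applying the same random operation to two distributions cannot increase their distance. Hence $M$ plantings change it by $O(Mk^{-\delta/2})$.

With $M=\lfloor k^{\delta/3}\rfloor$, the players decide disjointness with error at most $1/4+o(1)$. The protocol therefore writes $\Omega(k^{\delta/6})$ bits. □

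To compare this with $\sigma^*$, let $G$ satisfy (1) and take $\beta=\kappa n/m$ with $\kappa>1$. If $\kappa\varepsilon\ge2\eta$, every set $F$ of at most $(1/\kappa^2-\varepsilon)m$ edges is loose. Indeed, when $0<v(F)\le(1/\kappa-2\eta)n$, inequality (1) gives $\beta|F|<v(F)$. For larger $v(F)$ we have $\beta|F|\le(1/\kappa-\kappa\varepsilon)n<v(F)$. A protocol with $k^{o(1)}$ bits must therefore gather, in one place, essentially as many constraints as lie inside a session of $n/\kappa$ agents.

## 8. Relation to the Experiments

Grinshpoun and Meisels (2008) measured session sizes for $n=15$, $k=10$, and $p_1=0.4$. The mean size of the largest session peaked at about 12, for $p_2=0.5$ and $p_2=0.6$. These settings have $\kappa_n\approx0.84$ and $\kappa_n\approx1.11$, for which $n\sigma^*(\kappa_n)$ is about $12.2$ and $13.5$. Such problems are far too small for the theorems to apply, so this agreement is only illustrative. The theorems also give no upper bound on the sessions of CompAPO itself.

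## 9. Conclusions

On random DisCSPs with fixed tightness and superpolynomial domains, the centralization required by $k^{o(1)}$ score-based sessions is given exactly by $\sigma^*(\kappa)$. It becomes linear at $\kappa=1/2$ and total at the phase transition. For optimization, $c(\sigma)$ gives the exact price of limiting sessions to $\sigma n$ agents, and for every $\kappa\ge1$ an optimal solution requires a session of almost all the agents. Within this class, no choice of mediators, priorities, or growth rules improves these bounds.

Two questions remain open. On solvable problems, Theorem 2 allows overlap but restricts how mediators choose, while Theorem 4 allows any choice but excludes overlap. We have not proved the bound $2-1/\kappa$ when both are unrestricted. The proofs also need the number of sessions to be small compared with the domain size, and so they do not cover constant domains.
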